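# The Regret of Online Gradient Descent Beyond Polytopes

Claude

*Autonomous unpublished manuscript*

## Abstract

Garber used Hoffman's bound to show that Online Gradient Descent (OGD) has logarithmic regret over a polytope when the losses are strongly convex functions of a linear image $Cx$. We determine what happens over an arbitrary convex body. For every body, matrix and horizon $T$, a single geometric quantity gives the worst-case regret of the best step-size schedule, up to a factor $O(\log T)$.

In the logarithmic regime the answer is exact: the regret divided by $\ln T$ converges to $G^2/(2\alpha\sigma)$, where $\sigma$ is the Hoffman constant. Hence polytopes are the only bodies with logarithmic regret for every $C$. Already on a three-dimensional group-LASSO ball, the regret can be $\Theta(\sqrt T)$.

Such matrices are exceptional. On a semialgebraic body, almost every $C$ gives regret either $\Theta(\log T)$ or $\Theta(T^{1/3})$. On an arbitrary body, almost every $C$ of rank $r$ gives regret at most $T^{r/(2r+1)+o(1)}$, and this exponent is sharp.

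## 1 Introduction

Online Gradient Descent [16] needs one gradient and one Euclidean projection per round. Its regret is $O(\sqrt T)$ for convex losses and $O(\log T)$ for strongly convex ones [8]. The losses of regression and portfolio selection lie in between. They have the form $g_t(Cx)$ with $g_t$ strongly convex, and they are flat along the kernel of $C$.

Garber [7] proved that OGD keeps its logarithmic regret on such losses if the feasible set is a polytope. Polyhedrality enters through Hoffman's bound [9], which converts a small residual $\|C(x-u)\|$ into a small distance to the feasible solutions of $Cy=Cu$. Many standard feasible sets, such as group-norm balls, nuclear-norm balls and spectrahedra, are not polytopes. This leads to the question studied here:

> *Does Online Gradient Descent really need the feasible set to be a polytope, and what is its regret when the set is not one?*

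We answer it for each feasible set and each matrix separately. The obstruction to fast rates is a configuration we call a *trap*: a point with a positive residual at which the projection cancels most of the gradient step. Small steps leave a trap slowly, while an adversary can turn large steps into oscillation. We show that this tradeoff determines the regret.

Error bounds are well known as *sufficient* conditions for fast rates. In stochastic optimization, Hölder error bounds yield the exponent that appears in the upper bound of our Theorem 3 [11, 13], as do Bernstein conditions [10]. Zhou and So [15] show that error bounds can fail for the nuclear norm. Anderson and Leith [2] contrast polytopes with smooth domains for lazy OGD on i.i.d. linear losses. Exact minimax results for strongly convex losses appear in [1, 17].

To our knowledge, the following are new: the characterization of OGD's regret on every instance, the resulting *necessity* of error bounds, and the generic regret rates. The geometric arguments build on the slope characterization of error bounds [3] and on the covering method of Ewald, Larman and Rogers [6].

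## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\mathbb B$ for the unit ball. Throughout, $K\subset\mathbb R^d$ is a convex body (compact and convex, with nonempty interior) of diameter $D$. The matrix $C\in\mathbb R^{r\times d}$ has rank $r\ge1$ and pseudoinverse $C^+$. Positive constants $c,c'$, and those in asymptotic notation, may depend on $K$, $C$ and the parameters $\alpha,G$ below.

### 2.1 The online setting

Given any $x_1\in K$ and a schedule $\eta=(\eta_1,\dots,\eta_T)$ of nonnegative step sizes, OGD plays
$$x_{t+1}=\Pi_K(x_t-\eta_t\nabla_t),\qquad \nabla_t=\nabla f_t(x_t).$$
The losses are *admissible* if $f_t(x)=g_t(Cx)$, with $g_t$ differentiable and $\alpha$-strongly convex on $CK$, and if $\|\nabla_t\|\le G$ along the run.

We assume $G\ge2\alpha\|C\|^2D$, so that least-squares losses with targets in $CK$ are admissible with room to spare. With $\gamma_0=G/\|C\|$, this gives
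$$2\alpha\|C(x-u)\|\le\gamma_0\qquad\text{for all }x,u\in K.\tag{1}$$

Let $R(\eta)$ be the supremum of $\sum_t (f_t(x_t)-f_t(u))$ over $x_1,u\in K$ and admissible losses. Our object of study is
$$R_T=\inf_\eta R(\eta).$$
The schedule need not be monotone, and it may depend on $K,C,\alpha,G$ and $T$.

### 2.2 Hoffman's bound and traps

Let $F(u)=\{y\in K:Cy=Cu\}$. The *Hoffman constant* and *Hoffman modulus* are
$$\sigma=\inf_{Cx\ne Cu}\frac{\|C(x-u)\|^2}{\operatorname{dist}(x,F(u))^2},\qquad 
\omega(\delta)=\sup_{\|C(x-u)\|\le\delta}\operatorname{dist}(x,F(u)),$$
where $x,u$ range over $K$. Hoffman's theorem gives $\sigma>0$ for polytopes. Walkup and Wets [12] proved the converse: if $\sigma>0$ for every $C$, then $K$ is a polytope.

**Definition 1.** For $\delta,s>0$, a pair $(x,u)\in K^2$ is a *$(\delta,s)$-trap* if $\|C(x-u)\|=\delta$ and the unit vector $v=C(x-u)/\delta$ satisfies
$$\langle v,C(x-y)\rangle\le s\|x-y\|\qquad\text{for all }y\in K.$$
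We call $\delta$ the depth and $s$ the slope.

Moving $u$ toward $x$ gives a trap with the same slope and any smaller depth. The next lemma is the usual variational argument relating slopes to error bounds (cf. [3]).

**Lemma 1.** Suppose there is no $(\delta,s)$-trap. Then for all $x,u\in K$, some $y\in K$ satisfies $\|C(y-u)\|<\delta$ and $\|y-x\|\le\|C(x-u)\|/s$.

*Proof.* Let $y$ minimize $\|C(y-u)\|+s\|y-x\|$ over $K$. Comparison with $x$ gives the distance bound. By minimality,
$$\|C(y'-u)\|\ge\|C(y-u)\|-s\|y'-y\|\qquad\text{for all }y'\in K.$$
If $Cy\ne Cu$, differentiating along segments from $y$ shows that $(y,u)$ is a trap of slope $s$. Its depth must therefore be less than $\delta$. ∎

The *shadow boundary* $\Sigma(C)$ is the set of $b\in K$ with $Cb\in\partial(CK)$. Equivalently, $b$ maximizes $\langle\mu,C\,\cdot\rangle$ over $K$ for some unit vector $\mu$. Define
$$\bar\omega(\delta)=\max\{\|a-b\|:a\in K,\ b\in\Sigma(C),\ \|C(a-b)\|\le\delta\}.$$

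**Lemma 2.** We have $\omega\le\bar\omega$, with equality if $\bar\omega(0)=0$.

*Proof.* If $Cx\ne Cu$, extend the ray from $Cx$ through $Cu$ to its last point $Cb$ in $CK$. Then $b\in\Sigma(C)$, and $Cu=(1-\lambda)Cx+\lambda Cb$ for some $\lambda\in(0,1]$. The point $a=b+\lambda(x-b)\in K$ satisfies $C(a-b)=C(x-u)$ and
$$\operatorname{dist}(x,F(u))\le\lambda\|x-b\|=\|a-b\|.$$
If $\bar\omega(0)=0$, then $F(b)=\{b\}$ for every $b\in\Sigma(C)$, which gives the reverse inequality. ∎

### 2.3 The basic regret inequality

The following is the argument of [7], with an enlarged comparator set.

**Lemma 3.** Fix $u\in K$ and $\varepsilon\ge0$. Let $X=\{y\in K:\|C(y-u)\|\le\varepsilon\}$, $d_t=\operatorname{dist}(x_t,X)$ and $z_t=\|C(x_t-u)\|$. For positive nonincreasing steps, put $\lambda_t=1/\eta_t-1/\eta_{t-1}$, with $1/\eta_0=0$. Then
$$\sum_t\big(f_t(x_t)-f_t(u)\big)\le\frac12\sum_t\big(\lambda_td_t^2-\alpha z_t^2+G^2\eta_t\big)+TG\|C^+\|\varepsilon.$$

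*Proof.* Let $y_t$ be the projection of $x_t$ onto $X$. Then
$$d_{t+1}^2\le d_t^2-2\eta_t\langle\nabla_t,x_t-y_t\rangle+\eta_t^2G^2.$$
Since $\nabla_t$ lies in the row span of $C$, strong convexity gives
$$f_t(x_t)-f_t(u)\le\langle\nabla_t,x_t-y_t\rangle+G\|C^+\|\varepsilon-\tfrac\alpha2z_t^2.$$
Combine the two inequalities and sum by parts. ∎

The proof also works in expectation for random losses $g_t(C_tx)$, provided that
$$\ker C\subseteq\ker C_t,\qquad \mathbb E[C_t^\top C_t\mid\text{past}]\succeq C^\top C,\qquad \mathbb E\|\nabla_t\|^2\le G^2.$$
All our upper bounds therefore cover the semi-adversarial and shifting stochastic data of [7].

## 3 Informal Statement of Results and Examples

### 3.1 Fast rates are equivalent to error bounds

OGD has logarithmic regret exactly when Hoffman's bound holds, and the leading constant in [7] is then optimal on every instance. Likewise, each regret exponent in $(0,1/2)$ is equivalent to a Hölder form of Hoffman's bound. The consequences are as follows.

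| Feasible set | Matrix $C$ | Regret $R_T$ |
|---|---|---|
| Polytope | every $C$ | $(1+o(1))\frac{G^2}{2\alpha\sigma}\ln T$ |
| Any other body | some $C$ | $R_T/\ln T\to\infty$ |
| Group-LASSO or nuclear-norm ball | an explicit $C$ of rank 2 | $\Theta(\sqrt T)$ |
| Semialgebraic body | almost every $C$ | $\Theta(\log T)$ or $\Theta(T^{1/3})$ |
| Arbitrary body | almost every $C$ of rank $r$ | at most $T^{r/(2r+1)+o(1)}$, sharp |

### 3.2 Examples

**$\ell_p$ balls.** Let $1<p<\infty$, $d\ge2$ and $C=e_1^\top$. Then $\Sigma(C)=\{\pm e_1\}$, and Lemma 2 gives $\omega(\delta)=\Theta(\delta^{1/p})$. By Theorem 3 below, $R_T=\Theta(T^{(p-1)/(2p-1)})$. So every exponent in $(0,1/2)$ occurs.

**LASSO and group LASSO.** Consider three features, of which the first and third coincide. Under an $\ell_1$ constraint the regret is logarithmic. If the first two features form a group, the regret is $\Theta(\sqrt T)$, so the curvature of the losses brings no improvement in the rate. After almost any perturbation of the features, it is $O(T^{1/3})$.

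### 3.3 Scope of the lower bounds

The lower bounds concern OGD with steps fixed in advance and an arbitrary starting point, which is the algorithm of [7]. They do not apply to Online Newton Step, whose regret is logarithmic on every body [8], or to data-dependent steps.

The starting point can matter. Started at the center of a Euclidean ball, OGD moves only along the row span of $C$ and has logarithmic regret. Our $\sqrt T$ example, however, persists from the center.

## 4 The Regret of OGD over an Arbitrary Convex Body

Define
$$\Psi_T=\sup\Big\{\min\big(T\delta,\ \sqrt T\,\delta/s,\ s^{-2}\big):\text{a }(\delta,s)\text{-trap exists}\Big\}.$$
Every pair with $Cx\ne Cu$ is a trap of slope $\|C\|$. Every trap has $\delta\le sD$, by taking $y=u$ in Definition 1. Hence $c\le\Psi_T\le D\sqrt T$.

**Theorem 1 (Master theorem).** For every $K$, every $C$ and all $T\ge2$,
$$c\,\Psi_T\le R_T\le c'\,\Psi_T\ln T.$$

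In the two main regimes, the logarithmic gap can be closed.

**Theorem 2 (Logarithmic regret).** For every $K$ and $C$,
$$\lim_{T\to\infty}\frac{R_T}{\ln T}=\frac{G^2}{2\alpha\sigma},$$
where the right side is $+\infty$ if $\sigma=0$. Consequently, $R_T=O(\log T)$ for every $C$ if and only if $K$ is a polytope.

**Theorem 3 (Polynomial regret).** Let $0<\theta<1$ and $q=(1-\theta)/(2-\theta)$.

1. $R_T=O(T^q)$ if and only if $\omega(\delta)=O(\delta^\theta)$. In that case the steps $\eta_t=t^{q-1}$ achieve the bound.
2. If $\omega(\delta)=\Theta(\delta^\theta)$ as $\delta\to0$, then $R_T=\Theta(T^q)$. If $\omega(\delta)=\delta^{\theta+o(1)}$, then $R_T=T^{q+o(1)}$.

The proofs use three adversaries. Each chooses $\nabla_t$ in the row span of $C$, with $\|\nabla_t\|\le G$, and plays
$$f_t(y)=\langle\nabla_t,y-x_t\rangle+\tfrac\alpha2\|C(y-x_t)\|^2.$$
Up to an additive constant, this is a least-squares loss $\frac\alpha2\|Cy-b_t\|^2$. Since OGD is deterministic, the whole sequence can be fixed in advance. The regret against $u$ in round $t$ is
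$$\langle\nabla_t,x_t-u\rangle-\tfrac\alpha2z_t^2,\qquad z_t=\|C(x_t-u)\|.\tag{2}$$

The last step does not affect the regret, so in lower bounds we set $\eta_T=0$. We write $\eta_{(1)}\ge\dots\ge\eta_{(T)}$ for the sorted steps, with round $T$ ranked last.

**Lemma 4 (Large steps are costly).** From every starting point, some admissible sequence forces regret at least $c\sum_t\min(\eta_t,1)$.

*Proof.* Fix $u\in K$ and $\rho>0$ with $Cu+\rho\mathbb B\subseteq CK$. Write $C(x_t-u)=z_tv_t$ with $\|v_t\|=1$, and play $\nabla_t=\gamma_0C^\top v_t$. By (1), the quantity (2) is at least $\gamma_0z_t/2$.

Suppose $\kappa=\gamma_0\eta_t>0$. The point $x_{t+1}$ minimizes
$$\kappa\langle v_t,C(y-x_t)\rangle+\tfrac12\|y-x_t\|^2$$
over $y\in K$. Choose $y_t\in K$ with $Cy_t=Cu-\rho v_t$, and compare with $y=x_t+\lambda(y_t-x_t)$, where $\lambda=\min(1,\kappa\rho/D^2)$. This gives
$$\kappa\langle v_t,C(x_{t+1}-x_t)\rangle\le-\kappa\lambda\rho+\lambda^2D^2/2\le-\kappa\lambda\rho/2.$$
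Thus $z_t+z_{t+1}\ge\lambda\rho/2$. Sum over $t<T$. ∎

For *any* $u\in K$, the choice $\nabla_t=\gamma_0C^\top v_t$ makes (2) nonnegative. An adversary can therefore keep the regret it has accumulated by any given round.

**Lemma 5 (Small steps stay trapped).** Let $(x,u)$ be a $(\delta,s)$-trap, let $1\le m\le n\le T$, and let $0<\gamma\le\gamma_0$. From $x_1=x$, the worst-case regret against $u$ is at least
$$m\gamma\delta-\eta_{(n-m+1)}\,m^2\gamma^2\Big(\frac{s^2}2+\frac{\|C\|^2}m\Big)-\frac{\alpha n\delta^2}2.$$

*Proof.* It suffices to prove the bound with any $\bar\eta>\eta_{(n-m+1)}$ in place of $\eta_{(n-m+1)}$. Put $\tau=\gamma\bar\eta\|C\|^2$. If $\tau>\delta$ the bound is negative and there is nothing to prove, so assume $\tau\le\delta$.

Let $p$ be the Huber function of the residual $z=\|C(y-u)\|$. It equals $z^2/(2\tau)$ for $z\le\tau$ and $z-\tau/2$ otherwise. It is convex, with
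$$\nabla p(y)=\frac{C^\top C(y-u)}{\max(\tau,\|C(y-u)\|)},$$
and $\gamma\nabla p$ is $1/\bar\eta$-Lipschitz. Hence, for $h\le\bar\eta$, the map $S_h(y)=\Pi_K(y-h\gamma\nabla p(y))$ is nonexpansive and does not increase $p$ on $K$.

We have $\nabla p(x)=C^\top v$. The projection inequality and the trap condition give
$$\|x-S_h(x)\|^2\le h\gamma\langle v,C(x-S_h(x))\rangle\le h\gamma s\|x-S_h(x)\|.$$
It follows that $\|S_h(y)-x\|\le\|y-x\|+\bar\eta\gamma s$ for all $y\in K$.

At least $m$ of the first $n$ rounds have $\eta_t\le\bar\eta$. Call $m$ of them *active*. Play $\nabla_t=\gamma\nabla p(x_t)$ in active rounds, and $\nabla_t=0$ in the other rounds up to $n$.

Since $p$ does not increase, $z_t\le\delta$ for $t\le n$. After $i$ active rounds, $\|x_t-x\|\le i\bar\eta\gamma s$. Using the trap condition again,
$$z_t\ge\langle v,C(x_t-u)\rangle\ge\delta-i\bar\eta\gamma s^2.$$
In an active round, $\langle\nabla_t,x_t-u\rangle\ge\gamma(z_t-\tau)$. Summing (2) over the first $n$ rounds gives the bound. ∎

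**Lemma 6 (The exact cost of oscillation).** If $\bar\eta=\eta_{(k)}$ is below a suitable positive constant, then
$$R(\eta)\ge(1-c\bar\eta)\frac{G^2}2\sum_{j\ge k}\eta_{(j)}-ck\bar\eta^2.$$

*Proof.* Start at a fixed interior point $u$, and fix a unit vector $w$ in the row span of $C$. Call the rounds ranked $k,\dots,T$ active. At $x_t=u+\xi_tw$, play $\nabla_t=G\operatorname{sign}(\xi_t)w$ in active rounds, with $\operatorname{sign}(0)=1$. Play zero otherwise. By induction $|\xi_t|\le G\bar\eta$, and the projection never acts.

Consecutive active rounds $t<t'$ satisfy $|\xi_t|+|\xi_{t'}|\ge G\eta_t$. Since $\eta_T=0$,
$$\sum_{t\text{ active}}|\xi_t|\ge\frac G2\sum_{j\ge k}\eta_{(j)}.$$
By (2), each active round contributes at least $G|\xi_t|(1-\alpha\|C\|^2\bar\eta/2)$. Each of the other $k-1$ rounds contributes at least $-\alpha\|C\|^2G^2\bar\eta^2/2$. ∎

**Proof of Theorem 1.** *Lower bound.* Fix a schedule and a $(\delta,s)$-trap. Put $R=R(\eta)$ and $\bar\eta=\eta_{(\lfloor T/2\rfloor+1)}$. Lemma 4 gives $R\ge cT\min(\bar\eta,1)$. If $\bar\eta\ge1$, we are done because $\Psi_T\le D\sqrt T$. Otherwise $\bar\eta\le c'R/T$.

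Apply Lemma 5 with $n=T$, $m=\lceil T/2\rceil$ and $\gamma\in[2\alpha\delta,\gamma_0]$. This interval is nonempty by (1). We obtain
$$R\ge T\gamma\delta/4-c'R\gamma^2(Ts^2+1).$$
Since $\gamma\le\gamma_0$, it follows that
$$R\ge c\min\big(T\gamma\delta,\ \delta/(\gamma s^2)\big).$$
Choose the $\gamma$ in the interval closest to $1/(s\sqrt T)$. The minimum then equals one of $T\gamma_0\delta$, $\sqrt T\delta/s$ and $1/(2\alpha s^2)$. Taking the supremum over traps gives $R\ge c\Psi_T$.

*Upper bound.* Put $\Psi=2\Psi_T$. For $\delta\ge\Psi/T$, define $s_\delta$ by
$$\delta/s_\delta=\max\big(\Psi/\sqrt T,\ \sqrt\Psi\,\delta\big).$$
There is no $(\delta,s_\delta)$-trap, since all three terms in the definition of $\Psi_T$ would be at least $\Psi$.

Given $x,u\in K$, let $z=\|C(x-u)\|$. Apply Lemma 1 successively with $\delta=z/2,z/4,\dots$, as long as $\delta\ge\Psi/T$. Each application moves the point by at most $2\delta/s_\delta$. After $O(\ln T)$ applications we reach the set $X$ of Lemma 3 with $\varepsilon=2\Psi/T$. Therefore
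$$\operatorname{dist}(x,X)^2\le c\,\frac{\Psi^2\ln^2T}{T}+8\Psi z^2.$$

Choose
$$\frac1{\eta_t}=\min\Big(\frac{\alpha t}{8\Psi},\ \frac T{\Psi\ln T}\Big).$$
Then $0\le\lambda_t\le\alpha/(8\Psi)$, $\sum_t\lambda_t\le T/(\Psi\ln T)$ and $\sum_t\eta_t=O(\Psi\ln T)$. Lemma 3 bounds the regret by $O(\Psi\ln T)$. ∎

**Proof of Theorem 2.** If $\sigma>0$, Lemma 3 with $\varepsilon=0$ and $\eta_t=1/(\alpha\sigma t)$ gives Garber's bound
$$R_T\le \frac{G^2}{2\alpha\sigma}(1+\ln T).$$

For the lower bound, fix $s>\sqrt\sigma$ and $\varepsilon\in(0,1)$. Some trap has slope $s$. Otherwise, Lemma 1 and compactness would give $\operatorname{dist}(x,F(u))\le\|C(x-u)\|/s$ for all $x,u$, and hence $\sigma\ge s^2$. Fix such a trap, and reduce its depth until $2\alpha\delta/\varepsilon\le\gamma_0$.

It suffices to consider schedules with $R(\eta)\le\ln^2T$. Let $k_0=\lceil\ln^5T\rceil$. For $k_0\le k\le T/2$, apply Lemma 5 with
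$$m=\lceil\varepsilon k\rceil,\qquad n=k+m-1\le(1+\varepsilon)k,\qquad\gamma=\alpha n\delta/m\le\gamma_0.$$
This yields
$$\ln^2T\ge\frac{\alpha n\delta^2}2\Big[1-\alpha n\,\eta_{(k)}\big(s^2+2\|C\|^2/m\big)\Big].$$
So, uniformly over these $k$,
$$\eta_{(k)}\ge\frac{1-o(1)}{(1+\varepsilon)\alpha s^2k}.$$

Lemma 4 gives $\eta_{(k_0)}=O(\ln^{-3}T)$, and hence $k_0\eta_{(k_0)}^2=o(1)$. Lemma 6 with $k=k_0$ now gives
$$R(\eta)\ge(1-o(1))\frac{G^2\ln T}{2(1+\varepsilon)\alpha s^2}.$$
Let $T\to\infty$, and then let $\varepsilon\downarrow0$ and $s\downarrow\sqrt\sigma$. The statement about polytopes follows from [9, 12]. ∎

**Proof of Theorem 3.** Suppose $\omega(\delta)\le H\delta^\theta$. With $\eta_t=t^{q-1}$ we have $\lambda_t\le t^{-q}$. In Lemma 3, with $\varepsilon=0$,
$$\lambda_td_t^2-\alpha z_t^2\le\sup_{z\ge0}\big(\lambda_tH^2z^{2\theta}-\alpha z^2\big)=O\big(t^{-q/(1-\theta)}\big).\tag{3}$$
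Since $q/(1-\theta)=1-q$, the regret is $O(T^q)$.

For the converse, note that depths are bounded and that $\sqrt T\delta/s$ is the geometric mean of $T\delta^2$ and $s^{-2}$. Theorem 1 therefore implies, for every trap,
$$R_T\ge c\min(T\delta^2,s^{-2}).\tag{4}$$

If $R_T=O(T^q)$, this minimum is at most $AT^q$ for some large constant $A$. Take $T=\lceil(2A/\delta^2)^{2-\theta}\rceil$. Then $T\delta^2>AT^q$, so
$$s^{-2}\le AT^q=O(\delta^{-2(1-\theta)}).$$
Hence, for a small constant $c$, there is no $(\delta,c\delta^{1-\theta})$-trap at any depth.

Starting from a point with residual $z$, apply Lemma 1 with $\delta=z2^{-j}$ for $j=1,2,\dots$. The resulting points converge to a point of $F(u)$, along a path of length at most $\frac2c\sum_j(z2^{-j})^\theta=O(z^\theta)$. This proves part 1.

For part 2, let $\delta=T^{(q-1)/2}$. Choose $x,u$ with residual at most $\delta$ and $\ell=\operatorname{dist}(x,F(u))\ge\omega(\delta)/2$. Choose $\delta'$ with $\omega(\delta')<\ell/2$. Under the two hypotheses we may take $\delta'=c\delta$ and $\delta'=\delta^{1+o(1)}$, respectively.

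A $(\delta',2\delta/\ell)$-trap exists, since otherwise Lemma 1 would give $\ell\le\ell/2+\omega(\delta')$. Substitute this trap in (4), using $T\delta^2=\delta^{-2(1-\theta)}=T^q$. The matching upper bounds follow from part 1. ∎

### 4.1 Applications of the theorems

**A duplicated feature.** Let
$$K=\{y\in\mathbb R^3:\|(y_1,y_2)\|+|y_3|\le1\},\qquad Cy=(y_1+y_3,\ y_2).$$
Then $CK$ is the unit disc. We show that $R_T=\Theta(\sqrt T)$.

For $0<s\le1/2$, take a unit vector $\nu\in\mathbb R^2$ with $\nu_1=1-s$. Put
$$\beta=\frac{\nu_1}{1+\nu_1}\in[\tfrac13,\tfrac12],\qquad x=((1-\beta)\nu,\ \beta).$$
Every $y\in K$ satisfies $\langle\nu,Cy\rangle\le1-sy_3$, with equality at $x$. Hence $\langle\nu,C(y-x)\rangle\le s\|y-x\|$. Moreover,
$$\|Cx\|^2=1-2\beta(1-\beta)s\le1-4s/9.$$
So there is $u\in K$ with $Cu=Cx+\delta\nu$, where $\delta=s/5$, and $(x,u)$ is a $(\delta,s)$-trap. Taking $s=T^{-1/3}$ gives $\Psi_T\ge\sqrt T/5$ for $T\ge8$. Theorem 1 and the standard $O(\sqrt T)$ bound prove the claim.

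The lower bound also holds from $x_1=0$. Since $x=C^\top\nu/(1+\nu_1)$, the gradients $-\gamma_0C^\top\nu$ move the iterate straight to $x$, provided the last one is shortened. At $x_t=(1-\lambda)x$,
$$\langle\nu,C(u-x_t)\rangle\ge\delta+3\lambda/4,\qquad z_t\le\delta+\lambda.$$
By (1) and (2), each full round of this phase contributes at least $\gamma_0\delta/2$, and the shortened round costs $O(1)$. If the phase lasts $T/2$ rounds, the regret is $\Omega(T^{2/3})$. Otherwise, repeat the lower-bound proof of Theorem 1 on the remaining rounds, recalling that Lemma 4 holds from every start.

The same computation applies to the nuclear-norm ball of $2\times3$ matrices, with $CY=(Y_{11}+Y_{23},Y_{12})$. Indeed, $\|Y\|_*\ge\|(Y_{11},Y_{12})\|+|Y_{23}|$, with equality when the other entries vanish.

**Generic data on semialgebraic bodies.** This class includes group-norm balls, nuclear-norm balls and spectrahedra. Below, "almost every" refers to Lebesgue measure on $\mathbb R^{r\times d}$.

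**Theorem 4.** Let $K$ be semialgebraic and $1\le r<d$. For almost every $C$,
$$R_T=\Theta(\log T)\qquad\text{or}\qquad R_T=\Theta(T^{1/3}),$$
and the steps $\eta_t=t^{-2/3}$ give regret $O(T^{1/3})$. If $K$ is not a polytope, the second case has positive measure already for $r=1$.

**Generic data on arbitrary bodies.** Without regularity of $K$, the exponent depends on the rank of the data.

**Theorem 5.** Let $1\le r<d$. For every convex body and almost every $C$, the steps $\eta_t=t^{-(r+1)/(2r+1)}$ give regret at most $T^{r/(2r+1)+o(1)}$. Conversely, some convex body in $\mathbb R^d$ has $R_T=T^{r/(2r+1)+o(1)}$ for almost every $C$.

In both theorems only $C$ is generic. The functions $g_t$ remain adversarial, and the stated schedules require no knowledge of an error-bound constant. The proofs are in Appendices A and B.

## References

[1] J. Abernethy, P. Bartlett, A. Rakhlin and A. Tewari. Optimal strategies and minimax lower bounds for online convex games. *COLT*, 2008.

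[2] D. Anderson and D. Leith. Lazy online gradient descent is universal on polytopes. arXiv:2004.01739.

[3] D. Azé and J.-N. Corvellec. Characterizations of error bounds for lower semicontinuous functions on metric spaces. *ESAIM: COCV* 10, 2004.

[4] J. Bolte, A. Daniilidis and A. S. Lewis. Generic optimality conditions for semialgebraic convex programs. *Math. Oper. Res.* 36, 2011.

[5] L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

[6] G. Ewald, D. G. Larman and C. A. Rogers. The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean space. *Mathematika* 17, 1970.

[7] D. Garber. Logarithmic regret for online gradient descent beyond strong convexity. *AISTATS*, 2019. arXiv:1802.04623.

[8] E. Hazan, A. Agarwal and S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning* 69, 2007.

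[9] A. J. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards* 49, 1952.

[10] W. Koolen, P. Grünwald and T. van Erven. Combining adversarial guarantees and stochastic fast rates in online learning. *NeurIPS*, 2016.

[11] M. Liu, X. Zhang, L. Zhang, R. Jin and T. Yang. Fast rates of ERM and stochastic approximation: adaptive to error bound conditions. arXiv:1805.04577.

[12] D. W. Walkup and R. J.-B. Wets. A Lipschitzian characterization of convex polyhedra. *Proc. Amer. Math. Soc.* 23, 1969.

[13] Y. Xu, Q. Lin and T. Yang. Stochastic convex optimization: faster local growth implies faster global convergence. *ICML*, 2017.

[14] V. A. Zalgaller. $k$-dimensional directions singular for a convex body $F$ in $\mathbb R^n$. *Zap. Nauchn. Sem. LOMI* 27, 1972.

[15] Z. Zhou and A. M.-C. So. A unified approach to error bounds for structured convex optimization problems. arXiv:1512.03518.

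[16] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

[17] Minimax regret and uniqueness of optimal stepsizes for projected online gradient descent. arXiv:2612.44646.

## Appendix A: Proof of Theorem 4

A single generic linear functional has quadratic growth on a semialgebraic body [4]. Here we need a bound that is uniform over all functionals in the row span of $C$, including nongeneric ones.

We use the following standard facts [5]:

- Semialgebraic families of nonempty sets have semialgebraic selections.
- Semialgebraic maps are differentiable almost everywhere, and semialgebraic sets have null boundaries.
- In a semialgebraic family of univariate functions, the number of continuous monotone pieces is uniformly bounded.
- A semialgebraic set is a finite disjoint union of semialgebraic twice continuously differentiable manifolds. If compact, it is homeomorphic to a finite simplicial complex of the same dimension.

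**Lemma 7.** Let $U$ be a bounded open cube, and let $\Phi_\ell(\xi)$ be bounded and semialgebraic in $(\xi,\ell)\in U\times(0,\ell_0)$. For almost every $\xi$, there are a neighborhood of $\xi$ and a constant $L$ such that $\Phi_\ell$ is $L$-Lipschitz on that neighborhood for all small $\ell$.

*Proof.* Let $J(\xi,\ell)$ be the norm of the derivative of $\Phi_\ell$ at $\xi$, or $+\infty$ if the derivative does not exist. Along coordinate lines, each component of $\Phi_\ell$ is bounded and has boundedly many monotone pieces. So $\int_UJ(\xi,\ell)\,d\xi$ is bounded uniformly in $\ell$. By Fatou's lemma, $\liminf_nJ(\xi,1/n)<\infty$ almost everywhere.

A semialgebraic subset of $(0,\ell_0)$ that accumulates at zero contains an interval $(0,\ell_1)$. Hence the semialgebraic sets
$$U_L=\{\xi:J(\xi,\ell)\le L\text{ for all }\ell<\min(\ell_0,1/L)\},\qquad L\in\mathbb N,$$
cover almost all of $U$. Their boundaries are null, so their interiors also cover almost all of $U$. Apply the mean value inequality on a ball inside $U_L$. ∎

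**Step 1: a square-root bound.** For $0<\ell<D/2$, let
$$e(C,\ell)=\min\{\|C(a-b)\|:a\in K,\ b\in\Sigma(C),\ \|a-b\|=\ell\}.$$
Select, semialgebraically in $(C,\ell)$, a minimizing pair $(a,b)$ and a unit vector $\mu$ such that $b$ maximizes $\langle v,\cdot\rangle$ over $K$, where $v=C^\top\mu$. By Lemma 7, near almost every $C$ the triple $(b,\mu,v)$ is $L$-Lipschitz in the matrix, uniformly for small $\ell$.

Fix such a $C$ and a small $\ell$. Put
$$w=\frac{a-b}{\ell},\qquad \varepsilon=\frac{\ell}{4L^2},\qquad C'=C+\varepsilon\mu w^\top.$$
Let $(b',\mu',v')$ be the selection at $(C',\ell)$. The optimality of $b'$ and of $b$ gives
$$\langle v',a-b\rangle\le\langle v',b'-b\rangle\le\langle v'-v,b'-b\rangle\le L^2\varepsilon^2.$$
For small $\ell$ we have $\langle\mu',\mu\rangle\ge1/2$, so
$$\langle v',a-b\rangle=\langle\mu',C(a-b)\rangle+\varepsilon\ell\langle\mu',\mu\rangle\ge-e(C,\ell)+\varepsilon\ell/2.$$
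Thus $e(C,\ell)\ge\ell^2/(16L^2)$.

Moving $a$ toward $b$ shows that $e(C,\ell)$ is nondecreasing in $\ell$. Hence $\bar\omega(0)=0$, and Lemma 2 gives $\omega(\delta)=\bar\omega(\delta)=O(\sqrt\delta)$. Theorem 3 yields the $O(T^{1/3})$ bound.

**Step 2: the dichotomy.** Partition $K$ into finitely many manifolds as above. Let $Y$ be the closure of the union of those of dimension at most $r-1$. Consider a matrix $C$ of rank $r$ satisfying Step 1.

*Suppose that some $b\in\Sigma(C)$ lies in a piece of dimension at least $r$.* Since $b$ maximizes some $\langle\mu,C\,\cdot\rangle$, the matrix $C$ maps the tangent space at $b$ into $\mu^\perp$, which has dimension $r-1$. So the tangent space contains a unit vector $w\in\ker C$. A curve $a(t)=b+tw+O(t^2)$ in this piece shows that $\bar\omega(\delta)\ge c\sqrt\delta$ for small $\delta$. By Theorem 3, $R_T=\Theta(T^{1/3})$.

*Otherwise, $\Sigma(C)\subseteq Y$.* Since $\bar\omega(0)=0$, the matrix $C$ maps $\Sigma(C)$ homeomorphically onto $\partial(CK)$. So $\Sigma(C)$ is a topological $(r-1)$-sphere.

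We claim that $Y$ contains only finitely many such spheres. Triangulate $Y$. By invariance of domain, a sphere meets each open $(r-1)$-simplex in a relatively open set, and by compactness this set is also relatively closed. So the sphere either contains the simplex or misses it. The lower-dimensional skeleton contains no nonempty open subset of the sphere. The sphere is therefore a union of closed $(r-1)$-simplices, which proves the claim.

It follows that the matrices in this second case lie in finitely many semialgebraic sets, on each of which $\bar\omega(0)=0$ and $\Sigma(C)$ is constant. Almost every such $C$ has an $\varepsilon$-neighborhood inside its set, for some $\varepsilon>0$.

Take $b\in\Sigma(C)$ and $a\in K\setminus\{b\}$, and put $w=(a-b)/\|a-b\|$. If $\|Cw\|<\varepsilon$, then $C'=C-Cww^\top$ lies in this neighborhood. But $b\in\Sigma(C')$ and $C'a=C'b$, which contradicts $\bar\omega(0)=0$ for $C'$. Therefore $\bar\omega(\delta)\le\delta/\varepsilon$, so $\sigma>0$. Theorem 2 gives $R_T=\Theta(\log T)$.

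Finally, for $r=1$ the set $Y$ is finite. If the logarithmic case held almost everywhere, almost every linear functional would attain its maximum over $K$ on $Y$. This would force $K=\operatorname{conv}Y$. ∎

## Appendix B: Proof of Theorem 5

### B.1 The upper bound

It is classical that $\bar\omega(0)=0$ for almost every $C$ [6, 14]. We obtain a rate by following the slicing and covering method of [6] at a fixed scale.

**Lemma 8.** Let $A,B\subseteq\mathbb B\subset\mathbb R^r$ be nonempty, compact and convex, and let $0<\delta\le1$. Call $(p,q)\in A\times B$ *aligned* if, for some unit $\mu$, the points $p$ and $q$ maximize $\langle\mu,\cdot\rangle$ over $A$ and $B$, respectively, up to an additive $\delta$. Then
$$E=\{p-q:(p,q)\text{ aligned}\}+\delta\mathbb B$$
has volume at most $c_r\delta$, where $c_r$ depends only on $r$.

*Proof.* Let $S=A+B+\delta\mathbb B\subseteq3\mathbb B$. For $z\in A+B$, let $M(z)=(S-z)\cap(z-S)$ be the centered Macbeath region. It is symmetric and convex, and it contains $\delta\mathbb B$.

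Choose a maximal family of aligned pairs $(p_i,q_i)$ for which the sets $z_i+M_i/3$ are disjoint, where $z_i=p_i+q_i$ and $M_i=M(z_i)$. The family is finite.

Each $z_i$ is within $3\delta$ of a supporting hyperplane of $S$. By the symmetry of $M_i$, the set $z_i+M_i/3\subseteq S$ is within $4\delta$ of that hyperplane, and hence of $\partial S$. This inner boundary layer has volume at most $4\delta$ times the surface area of $3\mathbb B$. Thus $\sum_i\operatorname{vol}M_i=O_r(\delta)$.

Now let $(p,q)$ be aligned, and put $z=p+q$. By maximality, $z+m/3=z_i+m_i/3$ for some $i$, some $m\in M(z)$ and some $m_i\in M_i$. Put $y=z-z_i$ and $S_i=S-z_i$. Both $y+m=m_i-2y$ and $-m_i$ lie in $S_i$, so their midpoint $-y$ does too.

The vectors $\xi=p-p_i$ and $\zeta=q-q_i$ also lie in $S_i$, and $\xi+\zeta=y$. Therefore
$$\xi-\zeta=2\xi-y\in3S_i,\qquad\zeta-\xi=2\zeta-y\in3S_i.$$
So $\xi-\zeta\in3M_i$. It follows that $E\subseteq\bigcup_i(p_i-q_i+4M_i)$, which proves the lemma. ∎

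By scaling, assume $K\subseteq\mathbb B$. Draw the columns $c_1,\dots,c_d$ of $C$ independently and uniformly from $d^{-1/2}\mathbb B$, so that $\|C\|\le1$. We claim that, for $0<\delta\le1$ and $\ell>0$,
$$\Pr[\bar\omega(\delta)\ge\ell]=O_d\big(\delta/\ell^{r+1}\big).\tag{5}$$

Let $a,b$ witness this event, and put $h=\ell/(2\sqrt d)$. Some coordinate $j$ has $|a_j-b_j|\ge2h$. So the segment $[a,b]$ contains points $p,q$ with $p_j=ih$ and $q_j=(i+1)h$, for some integer $i$.

Let $C'$ be $C$ with column $j$ set to zero, and put
$$A=C'(K\cap\{y_j=ih\}),\qquad B=C'(K\cap\{y_j=(i+1)h\}).$$
The point $b$ maximizes some $\langle\mu,C\,\cdot\rangle$ over $K$. Every point of $[a,b]$ maximizes it up to $\delta$. Hence $(C'p,C'q)$ is aligned, and
$$hc_j=C'p-C'q+C(q-p)\in E.$$

For fixed $(i,j)$, the set $E$ does not depend on $c_j$. By Lemma 8, the event $hc_j\in E$ has probability $O_d(\delta/h^r)$. There are at most $2d/h$ possible pairs $(i,j)$, which proves (5).

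Fix $\theta<1/(r+1)$, and apply (5) with $\delta=2^{-k}$ and $\ell=\delta^\theta$. The Borel–Cantelli lemma gives $\bar\omega(\delta)=O(\delta^\theta)$ almost surely. This property is invariant under scaling of $C$. Hence, for almost every $C$,
$$\omega(\delta)=\bar\omega(\delta)\le\delta^{1/(r+1)-o(1)}.\tag{6}$$
Use the estimate (3) with the schedule exponent $q=r/(2r+1)$, and let $\theta\uparrow1/(r+1)$. Lemma 3 gives the stated regret bound.

### B.2 Sharpness

For $k\ge1$, let $\phi_k=e^{-k}$ and $N_k=\lceil\phi_k^{1-d}\rceil$. Draw independent uniform unit vectors $n_{k,i}\in\mathbb R^d$, and set
$$K_k=\operatorname{conv}\Big(\mathbb B\cup\{n_{k,i}/\cos\phi_k:i\le N_k\}\Big),\qquad K=\sum_{k\ge1}k^{-2}K_k.$$
Each $K_k$ is a ball with many small conical caps. Since $\mathbb B\subseteq K_k\subseteq2\mathbb B$, the Minkowski sum is a convex body.

Fix $C$ of rank $r$, with row span $V$, and let $P$ be the orthogonal projection onto $V$. Drop the index $k$ from $\phi,N,n_i$. The angle $\psi$ between a uniform unit vector and $V$ has density proportional to $\sin^{d-r-1}\psi\,\cos^{r-1}\psi$. So the set $Z$ of unit vectors with $\psi\in[\phi,\phi+\phi^r]$ has probability $\Theta(1/N)$. A spherical cap of radius $\phi$ also has probability $\Theta(1/N)$.

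Let $\mathcal E_k$ be the event that exactly one $n_i$ lies in $Z$, and that no other $n_j$ is within angle $\phi$ of $b=Pn_i/\|Pn_i\|$. For large $k$,
$$\Pr[\mathcal E_k]\ge N\cdot\Theta(1/N)\cdot\big(1-O(1/N)\big)^{N-1}\ge c.$$

On this event, every apex satisfies $\langle b,n_j/\cos\phi\rangle\le1$. So $b$ maximizes $\langle b,\cdot\rangle$ over $K_k$. The apex $a=n_i/\cos\phi$ satisfies
$$\|a-b\|\ge\frac{\sin\psi}{\cos\phi}\ge\phi,\qquad\|P(a-b)\|=1-\frac{\cos\psi}{\cos\phi}\le4\phi^{r+1}.$$
Add to $k^{-2}a$ and $k^{-2}b$ the same maximizers of $\langle b,\cdot\rangle$ from the other summands. Since $b\in V$, the second resulting point lies on the shadow boundary of $K$. Thus, for the body $K$,
$$\bar\omega\big(4\|C\|\phi_k^{r+1}\big)\ge k^{-2}\phi_k.$$

The events $\mathcal E_k$ are independent. By Borel–Cantelli, almost surely one of them occurs in every interval $[k,k+\sqrt k]$ with $k$ large. By monotonicity, $\bar\omega(\delta)\ge\delta^{1/(r+1)+o(1)}$ as $\delta\to0$.

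By Fubini's theorem, some realization of $K$ has this property for almost every $C$. Together with (6), this gives $\omega(\delta)=\delta^{1/(r+1)+o(1)}$. Theorem 3 then yields $R_T=T^{r/(2r+1)+o(1)}$. ∎
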